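# Quickest Search Without the Dependence Kernel: Lines, Lattices, and Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data streams sit at the vertices of an infinite Cayley graph, and each follows one of two known distributions, $F_0$ or $F_1$. Their labels form an arbitrary stationary random field, whose law is the dependence kernel. A searcher takes one sample at a time, moves by at most one edge between samples, and must name a visited stream that follows $F_1$. This paper quantifies the cost of not knowing the kernel. Let $m$ be the order of the number of samples needed to tell $F_0$ from $F_1$. Suppose that an oracle who knows the kernel succeeds with probability $3/4$ within $T$ samples, where $T$ exceeds a constant multiple of $m$. The worst-case number of samples needed to succeed with probability $1/2$ without the kernel is $\Theta(T)$ on the line and $\Theta(T\log(T/m))$ on $\mathbb Z^d$ for every $d\ge2$. It is $O(T^2)$ on every Cayley graph of fixed degree, and $\Omega(T^2/\log T)$ on the 4-regular tree. No constant depends on $F_0$ or $F_1$. On lattices, the optimal order is attained without estimating the kernel, and the logarithm is unavoidable even if only one real parameter of the kernel is unknown.**

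***Index Terms*—Hausdorff content, model uncertainty, quickest search, sequential sampling, stationary random fields.**

## I. Introduction

Quickest search asks for one abnormal stream among many, using as few samples as possible. Lai, Poor, Xin, and Georgiadis [1] solved the problem for independent labels. Heydari, Tajer, and Poor [2] allowed the labels to form a known Markov chain, and found that the optimal rule depends strongly on its transition probabilities. Heydari and Tajer [3] therefore proposed learning these probabilities during the search.

The question behind [3] is how much a searcher needs to know about the dependence. The analysis there fixes the model and lets the sampling cost vanish. The detection delay is then dominated by the time needed to confirm the final stream, and the time needed to *reach* that stream drops out. Yet the latter is the main cost when abnormal streams are rare, and it is the part that the kernel governs.

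We study this cost without asymptotics, for every stationary kernel, and on networks beyond the line. The distributions $F_0,F_1$ are known and the searcher moves along edges. The answer depends on the geometry of the network. In the table, an oracle succeeds with probability $3/4$ in $T\ge Cm$ samples, and $m$ is the sample complexity of testing a single stream.

| Network | Worst-case samples for success probability $1/2$ without the kernel | Route giving the upper bound |
|---|---|---|
| Line $\mathbb Z$ | $\Theta(T)$ | forward sweep |
| Lattice $\mathbb Z^d$, $d\ge2$ | $\Theta(T\log(T/m))$ | random chords |
| 4-regular tree | $\Omega(T^2/\log T)$ and $O(T^2)$ | random walk |

The lattice result is the main one. On the line and on lattices we also compare mean delays, kernel by kernel, with every strategy that has the same distribution-free error guarantee. Our routes ignore the data, whereas the lower bounds cover all adaptive strategies. Thus, on these networks, learning the kernel improves the worst-case search time by at most a constant factor. We do not treat estimation of the kernel as a separate objective.

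For independent labels, the complexity of finding a rare stream is studied in [4] and [5], and search with an unknown $F_1$ in [6]. Alternating travel with inspection is the theme of intermittent search [7]. The closest results on unknown geometry are those of Guinard and Korman [8], who show that Cauchy walks are nearly optimal for one connected target of unknown size in a planar torus, and the three-dimensional study [9]. Here the target set is arbitrary, observations are noisy, and the oracle may exploit the whole law of the target.

Our lattice proofs build on the theory of Buffon's needle. The chord estimate is a discrete, noisy form of Mattila's argument [10]: a random line meets the $2^{-n}$-neighborhood of a planar set of positive one-dimensional content with probability at least of order $1/n$. Peres and Solomyak [11] constructed random Cantor sets that attain this order in expectation. A different link between search games and such sets appears in [12].

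Our converse needs a set that is easy to hit in one hidden direction, yet hard to hit along *every curve* chosen without knowing that direction. The natural candidate keeps one square in each column of a fixed grid. Chang, Shmerkin, and Suomala [13], extending Bateman and Volberg [14], show that its needle probability has order $(\log n)/n$, which is too large for a sharp converse. We remove the extra factor by giving each square a random, heavy-tailed subdivision size. We then treat arbitrary curves by a change of measure.

Section II formulates the problem. Section III gives the inference rule, and Section IV bounds what an oracle can do. Sections V–VII treat the line, lattices, and general networks. Section VIII interprets the results for spectrum sensing, and Section IX concludes. Complete proofs are in the appendices.

## II. Model and Formulation

### A. Data Model

Let $G$ be the Cayley graph of an infinite group with identity $o$ and a finite symmetric generating set of size $\Delta$. Vertex $i$ is adjacent to $is$ for each generator $s$. Our examples are the nearest-neighbor lattice $\mathbb Z^d$ and the 4-regular tree $\mathbb T$, viewed as the Cayley graph of the free group on two letters.

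Stream $i$ has a label $x_i\in\{0,1\}$ and is *abnormal* if $x_i=1$. Given $x$, all samples are independent, and those of stream $i$ have law $F_{x_i}$. The *kernel* $\mu$ is the law of $x$. It is *stationary* if the shifted configuration $x^g=(x_{gi})_{i\in G}$ has law $\mu$ for every $g$. The stationary versions of the Markov chains in [2] and [3] are examples. We write $\mathbb P_x$ for probabilities given $x$, and $\mathbb P_\mu$ when $x\sim\mu$.

### B. Sampling Model

A *path* starts at $o$ and at each step stays in place or moves to a neighbor. A strategy chooses a path $s_1,s_2,\dots$ adaptively, possibly at random, and takes one sample from $s_t$ at time $t$. At a stopping time $\tau\ge1$ it names a visited stream $\delta$. Success by time $t$ is the event
$$\mathcal S_t=\{\tau\le t,\ x_\delta=1\}.$$

The *null run* of a strategy is its run with all labels zero, and its path is the *null path*. A run can be coupled to agree with the null run until it first visits an abnormal stream. Hence
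$$\mathbb P_x(\mathcal S_t)\le \mathbb P(\text{the null path visits }\{i:x_i=1\}\text{ by time }t).\tag{1}$$

### C. Problem Formulation

A stationary kernel is *$T$-searchable* if some strategy, which may depend on the kernel, has $\mathbb P_\mu(\mathcal S_T)\ge3/4$. Define
$$\mathsf D_G(T)=\min\{t:\text{one strategy has }\mathbb P_\mu(\mathcal S_t)\ge\tfrac12\text{ for all $T$-searchable }\mu\}.$$
The ratio $\mathsf D_G(T)/T$ is the price of not knowing the kernel. Our upper bounds use strategies that do not know $T$ either.

For comparisons of mean delay, call a strategy *$\alpha$-valid* if $\mathbb P_x(\tau<\infty,\ x_\delta=0)\le\alpha$ for every $x$. Throughout, $0<\alpha\le1/4$.

### D. Assumptions

The distributions $F_0\ne F_1$ are known and otherwise arbitrary. With densities $f_0,f_1$ relative to a common measure, put
$$h=1-\int\sqrt{f_0f_1},\qquad m=\lceil1/h\rceil .$$
The cost of confirming one stream is
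$$\nu(\alpha)=\inf\{\mathbb E_{F_1}\xi:\ \mathbb P_{F_0}(\xi<\infty)\le\alpha\},$$
where $\xi$ ranges over randomized stopping times for a single stream, that is, over the tests of power one of [15]. We write
$$\bar\nu(\alpha)=\nu(\alpha)+5\sqrt{m\,\nu(\alpha)},\qquad \varphi(t)=t\log(2+t/m).$$

The positive constants $c,C$ may change from line to line. They depend only on $d$ in statements about $\mathbb Z^d$, and are absolute elsewhere.

## III. Kernel-Free Inference Rules

A *route* $\gamma=(\gamma_u)_{u\ge1}$ is a random path independent of the labels and the data. Fix a confirmation test $\xi$ of level $\alpha$ with $\mathbb E_{F_1}\xi\le\nu(\alpha)+1$. A *vote* is a likelihood-ratio test on $3m$ fresh samples, recorded as $+1$ for $F_1$ and $-1$ for $F_0$. Each of its error probabilities is at most $(1-h)^{3m}<1/16$. Accumulating votes in a random walk is a standard device in noisy computation [16].

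**Algorithm 1: the strategy $\Phi(\gamma,\alpha)$.** At route step $u$, sample $\gamma_u$ once. With probability $1/m$, inspect this stream before continuing. The $k$th inspection starts with score zero and a fresh copy of $\xi$. Its round $j=1,2,\dots$ is as follows.

1. Add a vote to the score. If the score is $-1$, abandon the inspection and resume the route.
2. If $\xi$ has not stopped, feed it fresh samples until it stops or $jm$ samples have been used in this round.
3. If $\xi$ has stopped and $j\ge k$, stop and name the current stream.

For the analysis, draw in advance the inspection coin and an infinite vote sequence for every route step. Call step $u$ a *capture* if $\gamma_u$ is abnormal, the coin selects it, and its score never reaches $-1$. Given $x$ and $\gamma$, the steps are captures independently, with probabilities $p\,x_{\gamma_u}$. The gambler's ruin formula gives
$$1/(2m)\le p\le 1/m .$$
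Let $\sigma$ be the first capture. Its law does not depend on $\alpha$, and $\mathbb E\sigma\ge m$.

**Theorem 1.** *For every route, $\Phi(\gamma,\alpha)$ is $\alpha$-valid. For every $x$ and $1\le L\le\infty$,*
$$\mathbb E_x[\tau\,\mathbb 1\{\sigma\le L\}]\le\bar\nu(\alpha)+C\,\mathbb E_x\min(\sigma,L).\tag{2}$$
*For $\alpha=1/20$ and finite $L$,*
$$\mathbb P_x(\mathcal S_{C(L+m)})\ge\mathbb P_x(\sigma\le L)-1/10.\tag{3}$$

*Proof:* Abandoned inspections have constant mean cost per route step, and the first capture ends the search. See Appendix A. ■

## IV. Limits of a Known Kernel

Let $G=\mathbb Z^d$. For a power of two $r\ge2$, let $B_r=[-r,r)^d\cap\mathbb Z^d$. A dyadic cube of side $\ell\in\{1,2,4,\dots,r\}$ is the set of sites in $\ell z+[0,\ell)^d$, where $z\in\mathbb Z^d$. Define
$$\psi(\ell)=\ell^{d-1}\min(1,\ell/m),\qquad \kappa_r(x)=r^{1-d}\min\sum_Q\psi(\operatorname{side}Q),$$
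where the minimum is over covers of the abnormal sites of $B_r$ by dyadic cubes. Thus $\kappa_r\le2^d$ is a normalized Hausdorff content. Large cubes are charged for their cross-section, and small cubes for their volume divided by $m$. Put $\kappa_*=1/64000$.

**Theorem 2.** *Let $\mu$ be a stationary kernel on $\mathbb Z^d$, and let $r\ge2$ be a power of two.*

*1) If $\mu$ is $T$-searchable, $T\ge m$, and $r\ge6T$, then*
$$\mu(\kappa_r>\kappa_*)\ge0.65.\tag{4}$$

*2) The stopping time $\tau'$ of any $\alpha$-valid strategy satisfies*
$$\mathbb P_\mu(\tau'>r/2)\ge\tfrac12\mu(\kappa_r\le\kappa_*),\qquad \mathbb E_\mu\tau'\ge\nu(\alpha).\tag{5}$$

*Proof:* If the content is small, most translates of any short path collect too few abnormal samples to distinguish the run from the null run. See Appendix B. ■

## V. Search on the Line ($d=1$)

Use the route $\gamma_u=u-1$. As in [3], the resulting strategy never returns to a discarded stream. Its competitors may move in both directions.

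**Theorem 3.** *For every stationary $\mu$ on $\mathbb Z$ and every $\alpha$-valid strategy with stopping time $\tau'$, the strategy $\Phi(\gamma,\alpha)$ satisfies*
$$\mathbb E_\mu\sigma\le C\,\mathbb E_\mu\tau',\qquad\mathbb E_\mu\tau\le C\,\mathbb E_\mu\tau'.$$
*Moreover, $cT\le\mathsf D_{\mathbb Z}(T)\le CT$ for $T\ge Cm$.*

*Proof:* Stationarity turns Theorem 2 into a bound on the time needed to pass any given number of abnormal streams. See Appendix C. ■

## VI. Search on Lattices ($d\ge2$)

### A. A Universal Route

To make a *probe* of radius $r$, draw $U$ uniformly from $[-2r,2r)^{d-1}$ and, independently, $V$ uniformly from $[0,1]^{d-1}$. Its *chord* consists of the sites
$$(\lfloor U+vV\rfloor,\ v),\qquad v=-r,\dots,r-1 .$$
The probe leaves the origin, visits these sites in order along shortest paths, and returns. This takes at most $Cr$ steps.

The route $\gamma$ runs in stages $k=1,2,\dots$. For each $r=2,4,\dots,2^k$, stage $k$ makes $\lceil\sqrt{2^k/r}\,\log(2+r/m)\rceil$ independent probes of radius $r$.

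**Theorem 4.** *Let $d\ge2$. For every stationary $\mu$ on $\mathbb Z^d$ and every $\alpha$-valid strategy with stopping time $\tau'$, the strategy $\Phi(\gamma,\alpha)$ satisfies*
$$\mathbb E_\mu\sigma\le C\,\mathbb E_\mu\varphi(\tau'),\qquad\mathbb E_\mu\tau\le C\,\mathbb E_\mu\big[\tau'\log(2+\tau'/m)\big].$$
*Moreover, $\mathsf D_{\mathbb Z^d}(T)\le CT\log(2+T/m)$ for $T\ge m$.*

*Proof:* A probe produces a capture with probability at least $c\kappa_r/\log(2+r/m)$. See Appendix D. ■

*Remark 1:* Suppose the bound on $\mathbb E_\mu\sigma$ in Theorem 3 or 4 is finite for some valid competitor, and $\nu(\alpha)\to\infty$ as $\alpha\to0$. Then (2) and (5) show that the ratio of $\mathbb E_\mu\tau$ to the optimal $\alpha$-valid delay tends to one.

### B. A Matching Lower Bound

Let $\ell_0\in[4m,8m)$ be a power of two. For a large integer $n$, put $\rho=2^n\ell_0$ and $M=\lfloor n/4\rfloor$. Let $\pi_j\propto j^{-3}$, $j\ge1$, be a probability distribution. Its mean is less than two.

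Fix a direction $\theta\in[0,2\pi)$. A *$\theta$-square* is a closed square with two sides parallel to $\theta$. A *cascade* starts in generation zero with one node, a $\theta$-square of side $\rho$. Each node of generation less than $M$ reproduces independently:

1. It draws a type $j$ from $\pi$.
2. It is divided into $2^j$ columns parallel to $\theta$, each made of $2^j$ closed square cells.
3. One uniform cell from each column, chosen independently, becomes a child.

The *leaves* are the nodes of generation $M$ whose side is at least $\ell_0$.

Center independent cascades at the points of a planar Poisson process of intensity $\rho^{-2}$. Declare a site of $\mathbb Z^d$ abnormal if its first two coordinates give a point of some leaf. This defines a stationary kernel $\mu_\theta$, which has a finite range of dependence when $d=2$.

**Theorem 5.** *Let $d\ge2$ and $T\ge Cm$. One can choose $n$ so that the following hold.*

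*1) Every $\mu_\theta$ is $T$-searchable, and admits an $\alpha$-valid strategy with mean delay at most $\bar\nu(\alpha)+T$.*

*2) For every strategy there is a $\theta$ such that, under $\mu_\theta$, the probability of visiting any abnormal stream within $cT\log(T/m)$ samples is at most $1/4$.*

*Consequently,*
$$cT\log(T/m)\le\mathsf D_{\mathbb Z^d}(T)\le CT\log(T/m).$$

*Proof:* A line in direction $\theta$ meets a leaf with constant probability. For any fixed curve of length $L\ge\rho$, we tilt the cascades away from the curve at an average entropy cost $O(L/(\rho n))$. See Appendix E. ■

## VII. General Networks

**Theorem 6.** *On every Cayley graph of degree $\Delta$,*
$$\mathsf D_G(T)\le C\Delta T^2\qquad(T\ge m).$$
*On the 4-regular tree,*
$$\mathsf D_{\mathbb T}(T)\ge cT^2/\log T\qquad(T\ge Cm).$$

*Proof:* The upper bound uses a random walk as the route. For the lower bound, the labels come from a height function that changes linearly along a secret periodic word, but diffusively along any path chosen without that word. See Appendix F. ■

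## VIII. Application to Spectrum Sensing

In the model of [3], an idle channel gives samples from $\mathcal N(0,v)$ and a busy channel gives samples from $\mathcal N(a,v)$. Then $h=1-e^{-a^2/(8v)}$, so $m$ has order $1+v/a^2$.

Idealize the band as infinite, with stationary occupancy. By Theorem 3, a sweep that inspects a fraction $1/m$ of the channels has mean delay within an absolute factor of every $\alpha$-valid scheme. This holds at every signal-to-noise ratio and requires no traffic model.

Now suppose that the receiver retunes in two coordinates, such as frequency and beam position, by one step per sample. Theorems 4 and 5 show that a traffic model can then save an unbounded factor, and that the largest possible saving is logarithmic.

## IX. Conclusion

For known $F_0,F_1$, stationary labels, and local moves, we have determined the price of an unknown kernel up to constants on every lattice. It is constant in dimension one and logarithmic in all higher dimensions. On the 4-regular tree it lies between the orders $T/\log T$ and $T$, and we have not closed this gap. We have not optimized the numerical constants.

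## Appendix A: Proof of Theorem 1

By the Chernoff bound, the sum of $j$ votes is nonnegative under $F_0$ with probability at most $2^{-j}$. The same bound holds for a nonpositive sum under $F_1$. Votes and confirmation use separate samples. Hence the $k$th inspection names a normal stream with probability at most $2^{-k}\alpha$. Summing over $k$ proves validity.

Let $A$ be the round in which a score first reaches $-1$. Under either label, $\mathbb P(A=j)\le2^{1-j}$. When $A<\infty$, the inspection uses at most $4mA^2$ samples. Inspections occur with probability $1/m$, so each route step has conditional mean cost at most $C$, excluding the inspection at a capture. Whether $\sigma\ge u$ is determined before step $u$. These costs therefore total at most $C\,\mathbb E_x\min(\sigma,L)$ in expectation through step $\min(\sigma,L)$.

Let $K\ge1$ be the index of the inspection at $\sigma$. Wald's identity gives
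$$m\,\mathbb E_x[K\mathbb 1\{\sigma\le L\}]\le\mathbb E_x\min(\sigma,L).$$
This inspection ends within $K+1+\sqrt{2\xi/m}$ rounds, so it uses at most $\xi+6mK+3\sqrt{2m\xi}$ samples. Its copy of $\xi$ is independent of $(\sigma,K)$. Jensen's inequality now gives (2).

Finally, stop a vote sequence when its sum reaches $b$. Under $F_0$ this happens with probability at most $15^{-b}$. Under $F_1$ it takes at most $8b/7$ votes on average. Thus $\nu(\alpha)<\infty$ and $\nu(1/20)\le9m$. Markov's inequality applied to (2), together with validity, gives (3). ■

## Appendix B: Proof of Theorem 2

Put $\eta=1/1600$. For a finite path $\gamma$, let $N(\gamma,x)=\sum_ux_{\gamma_u}$.

*Step 1: Coupling.* This step applies on every $G$. Fix $x$ and let $q=\lfloor\eta m\rfloor$. Since $mh\le2$,
$$\operatorname{TV}(F_0^{q},F_1^{q})\le\sqrt{1-(1-h)^{2q}}\le\sqrt{2qh}\le1/20 .$$
Give the actual and null runs the same randomization and the same samples at normal sites. Serve the sites with $x_i=1$ from a separate list in each run, and maximally couple the first $q$ entries of the two lists. Except with probability $1/20$, the runs agree up to and including any request for entry $q+1$. Therefore, if $\gamma^0$ is the null path through time $t$, an $\alpha$-valid strategy satisfies
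$$\mathbb P_x(\tau'\le t)\le\alpha+\tfrac1{20}+\mathbb P(N(\gamma^0,x)>\eta m).\tag{6}$$

Now let $\mu$ be $T$-searchable with $T\ge m$. Truncate the oracle at time $T$. If it has named a stream, make it return there and take $m$ more samples. On $\mathcal S_T$ this extended run requests entry $q+1$. Its null run thus does so with probability at least $3/4-1/20$. The law of the null path does not depend on $x$. Hence some deterministic path $\gamma$ with at most $3T$ vertices satisfies
$$\mu(N(\gamma,x)>\eta m)\ge0.7.\tag{7}$$

*Step 2: Translates.* Let $\gamma$ be a path in $\mathbb Z^d$ with at most $r/2$ vertices. Then $z+\gamma\subset B_r$ for each of the $r^d$ points $z\in B_{r/2}$. Take an optimal cover in the definition of $\kappa_r(x)$.

A cube of side $\ell\ge m$ meets $z+\gamma$ for at most $\ell^d+(r/2)\ell^{d-1}\le2r\psi(\ell)$ values of $z$, because each step adds at most one face. A cube of side $\ell<m$ receives at most $r\ell^d=rm\psi(\ell)$ visits, summed over $z$. Applying Markov's inequality to the visits to small cubes gives
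$$r^{-d}\,\#\{z\in B_{r/2}:N(\gamma,x^z)>\eta m\}\le2\kappa_r(x)/\eta.\tag{8}$$
The right side is at most $1/20$ when $\kappa_r(x)\le\kappa_*$.

By stationarity, (7) and (8) imply (4). If $\kappa_r(x)\le\kappa_*$, then (6) and (8) show that $\mathbb P_{x^z}(\tau'\le r/2)$ averages at most $1/4+1/10$ over $z$. Stationarity gives the first part of (5).

*Step 3: Confirmation.* Given a single stream, simulate the strategy with a fixed $x$. Use that stream for all samples at abnormal sites, and generate the other samples internally. Stop when the strategy stops. Under $F_0$ this is the null run, which stops with probability at most $\alpha$. Under $F_1$ it uses at most $\tau'$ samples of the stream. Hence $\mathbb E_x\tau'\ge\nu(\alpha)$. ■

## Appendix C: Proof of Theorem 3

*Mean delay.* Let $S_n=x_0+\dots+x_{n-1}$. Covering by single sites gives $\kappa_r\le m^{-1}\sum_{i\in B_r}x_i$. For $n\ge4$, choose a power of two $r\in(n/4,n/2]$. By (5) and stationarity,
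$$\mu(S_n\le\kappa_*m)\le2\,\mathbb P_\mu(\tau'>n/8).$$
This also holds trivially for $n<4$. The sum of the left side over $n\ge0$ is thus at most $16\,\mathbb E_\mu\tau'$.

Take $2k$ disjoint blocks of length $\lfloor n/(2k)\rfloor$ among the first $n$ sites. If $S_n\le k\kappa_*m$, at least $k$ blocks contain at most $\kappa_*m$ abnormal sites each. Markov's inequality gives
$$\sum_{n\ge0}\mu(S_n\le k\kappa_*m)\le2\sum_{n\ge0}\mu(S_{\lfloor n/(2k)\rfloor}\le\kappa_*m)\le64k\,\mathbb E_\mu\tau'.$$
Consequently,
$$\mathbb E_\mu\sigma=\sum_{n\ge0}\mathbb E_\mu(1-p)^{S_n}\le\sum_{k\ge1}64k\,e^{-(k-1)\kappa_*/2}\,\mathbb E_\mu\tau'\le C\,\mathbb E_\mu\tau'.$$
The bound on $\mathbb E_\mu\tau$ follows from (2), (5), and $m\le\mathbb E_\mu\sigma$.

*Upper bound on $\mathsf D_{\mathbb Z}$.* Take a power of two $r\in[6T,12T)$ and divide the route into blocks of length $2r$. Call a block *rich* if it has more than $\kappa_*m$ abnormal sites. By (4), the first block is rich with probability at least $0.65$.

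Choose a constant $k$ with $e^{-k\kappa_*/2}\le1/40$. Let $E_i$ be the event that block $i$ is rich but fewer than $k$ of the blocks $i,\dots,40k$ are rich. Fewer than $k$ of the events $E_1,\dots,E_{40k}$ can occur together, and stationarity gives $\mu(E_i)\ge\mu(E_1)$. Hence $\mu(E_1)\le1/40$, and $\mathbb P_\mu(\sigma\le80kr)\ge0.6$. Apply (3).

*Lower bound.* Take a periodic configuration with a uniform phase, period $P=\lfloor cT\rfloor\ge20m$, and one run of $5m$ abnormal sites per period. The forward route has $\mathbb P(\sigma\le P)>0.9$. By (3), this kernel is $T$-searchable when $c$ is small. A path with at most $P/5$ vertices meets an abnormal site with probability at most $1/5+1/4$. Apply (1). ■

## Appendix D: Proof of Theorem 4

*Step 1: One probe.* Fix $x$ and $r$. Apply the max-flow min-cut theorem to the forest of dyadic cubes in $B_r$, with capacities $\psi$. This is the discrete Frostman lemma. It gives weights $\lambda_i\ge0$ on the abnormal sites such that
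$$\sum_i\lambda_i=r^{d-1}\kappa_r,\qquad\sum_{i\in Q}\lambda_i\le\psi(\operatorname{side}Q)\quad\text{for every dyadic }Q.$$
In particular, $\lambda_i\le1/m\le2p$. The sites $j$ with $\ell\le\|i-j\|_\infty<2\ell$ lie in at most $5^d$ dyadic cubes of side $\ell$. Therefore
$$\sum_{j\ne i}\frac{\lambda_j}{\|i-j\|_\infty^{d-1}}\le C\sum_{\ell=1,2,4,\dots,r}\min(1,\ell/m)\le C\log(2+r/m).\tag{9}$$

Given $V$, every site of $B_r$ lies on the chord with probability $(4r)^{1-d}$. Two distinct sites $i,j$ can both lie on it only if their last coordinates differ by $\|i-j\|_\infty$ and $V$ lies in a prescribed cube of side $2/\|i-j\|_\infty$. Their joint probability is thus at most $Cr^{1-d}\|i-j\|_\infty^{1-d}$.

Let $Z$ be the sum of $\lambda_i$ over the chord sites whose scheduled visit is a capture. Using (9) and $\lambda_i\le2p$,
$$\mathbb EZ=4^{1-d}p\kappa_r,\qquad\mathbb EZ^2\le Cp^2\kappa_r\log(2+r/m).$$
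The Cauchy–Schwarz inequality gives
$$\mathbb P(Z>0)\ge c\kappa_r/\log(2+r/m).\tag{10}$$

*Step 2: The route.* Put $W(x)=\inf_r r/\kappa_r(x)^2$. If $W$ is finite, it is attained at some $r\le4^dW$. Stage $k$ has at most $C\varphi(2^k)$ steps. When $2^k\ge4^dW$, (10) shows that this stage contains no capture with probability at most $\exp(-c\sqrt{2^k/W})$. Summing over stages gives
$$\mathbb E_x\sigma\le C\varphi(W(x)).\tag{11}$$

*Step 3: Comparison.* For $t\ge1$, apply (5) with a power of two $r\in[2t,4t)$. This gives
$$\mu(W>4t/\kappa_*^2)\le2\,\mathbb P_\mu(\tau'>t),$$
which is trivial for $t<1$. Integrating against $d\varphi(t)$ yields $\mathbb E_\mu\varphi(W)\le C\,\mathbb E_\mu\varphi(\tau')$. The two mean bounds follow from (11), (2), (5), and $m\le\mathbb E_\mu\sigma$.

If $\mu$ is $T$-searchable, (4) gives $\mu(W\le CT)\ge0.65$. By (11) and Markov's inequality, $\mathbb P_\mu(\sigma\le C\varphi(T))\ge0.6$. Apply (3). ■

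## Appendix E: Proof of Theorem 5

It suffices to treat $d=2$, since a path in $\mathbb Z^d$ projects to a path in $\mathbb Z^2$. Choose $n$ with $c_1T/2<\rho\le c_1T$, where $c_1$ is a small constant. For $T\ge Cm$, the integer $n$ is large and has order $\log(T/m)$.

*Step 1: The oracle.* Almost every line through a root in direction $\theta$ crosses exactly one node of each generation. The types along this chain are independent with law $\pi$. By Markov's inequality, their sum is at most $n$ with probability at least $1/2$. The leaves therefore have expected total width at least $\rho/2$. A line with a uniform offset crosses the central half of some leaf with probability at least $1/4$.

Let the route follow the lattice sites nearest to the ray from the origin in direction $\theta$, adding an intermediate site at any diagonal move. Crossing the central half of a leaf visits at least $(\ell_0-2)/\sqrt2\ge m$ abnormal sites.

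For $k\ge0$, consider the root centers within distance $\rho/2$ of the ray whose coordinate along it lies in $[(3k+1)\rho,(3k+2)\rho]$. Their number is Poisson with mean one. Different $k$ involve independent cascades and disjoint parts of the route. Each $k$ thus independently supplies a capture with probability at least $(1-e^{-1/4})(1-e^{-1/2})$. Hence $\mathbb E_{\mu_\theta}\sigma\le C\rho$, and Theorem 1 proves part 1 when $c_1$ is small.

For part 2, fix a path with at most $L$ vertices, where $L\ge\rho$, and let $\Gamma$ be its polygonal curve. We prove that, for uniform $\theta$,
$$\mathbb P(\Gamma\text{ meets a leaf})\le\frac{CL}{\rho n}.\tag{12}$$
Taking $L=\lfloor c\rho n\rfloor$ and averaging over the null path then proves part 2. The bounds on $\mathsf D_{\mathbb Z^d}$ follow from (1) and Theorem 4.

*Step 2: Tilting one cascade.* This step plays the role of the capacity bound for percolation on trees [17]. Fix $\theta$ and the root.

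For a $\theta$-square $Q$, let $b_j(Q)$ be the number of its type-$j$ cells that meet $\Gamma$. Call $j$ *open* for $Q$ if, in every column, at most half of the cells meet $\Gamma$. Put $J=\lceil16\log_2n\rceil$. Call $Q$ *regular* if it has an open type $j\le J$. In that case, let $j(Q)$ be the least open type, and set
$$w(Q)=\frac{1+2\cdot2^{-j(Q)}b_{j(Q)}(Q)}{\pi_{j(Q)}}.$$
A node is *active* if it meets $\Gamma$ and has side at least $\ell_0$. We claim that, for this cascade,
$$\mathbb P(\Gamma\text{ meets a leaf})\le\mathbb E\Big[\frac4{M^2}\sum_{Q\text{ active, regular}}w(Q)+\#\{\text{active irregular nodes}\}\Big].\tag{13}$$

Call an active node *exposed* if all its strict ancestors are regular. A leaf that meets $\Gamma$ is either exposed or has an active irregular ancestor. So it suffices to bound the probability that generation $M$ contains an exposed node.

Put $\zeta_g=(1-g/M)^2$ and $\beta_g=1-\zeta_{g+1}/\zeta_g$. Then $\zeta_g\beta_g^2\le4/M^2$ for $g<M$. Define a law $\mathbb P'$ by changing the reproduction of each exposed regular node $Q$ of generation $g<M$. Writing $j=j(Q)$ and $\beta=\beta_g$, the new rule is:

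- Draw the type from $\pi'=(1-\beta)\pi+\beta\,\mathbb 1_{\{j\}}$.
- If the type is not $j$, choose the children as before.
- If the type is $j$, treat the columns independently. With probability $\varepsilon=\beta/\pi'_j$, choose uniformly among the column's cells that miss $\Gamma$. Otherwise choose uniformly among all its cells.

We have $\pi'_j(1-\varepsilon)=(1-\beta)\pi_j$. Hence every cell that meets $\Gamma$, of whatever type, has its probability of becoming a child multiplied by exactly $1-\beta$. Each ancestral chain ending in an exposed node of generation $g$ therefore has its probability multiplied by $\zeta_g$.

Since $\zeta_M=0$, the event $E$ that generation $M$ has no exposed node satisfies $\mathbb P'(E)=1$. By data processing,
$$1-\mathbb P(E)\le-\log\mathbb P(E)\le D_{\rm KL}(\mathbb P'\|\mathbb P).$$

Let $f\le1/2$ denote the fraction of cells meeting $\Gamma$ in a column of type $j$. Relative entropy is at most the $\chi^2$ divergence, and $\pi'_j\ge\pi_j$. The change at $Q$ thus costs at most
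$$\frac{\beta^2}{\pi_j}+\pi'_j\varepsilon^2\sum_{\text{columns}}\frac f{1-f}\le\beta^2w(Q).$$
The chain rule gives
$$D_{\rm KL}(\mathbb P'\|\mathbb P)\le\sum_{g<M}\zeta_g\beta_g^2\ \mathbb E\sum_{\substack{Q\text{ exposed, regular,}\\\text{in generation }g}}w(Q),$$
where the expectation is under the original law. This proves (13).

*Step 3: Averaging over the direction.* For $\ell\in2^{\mathbb Z}$, let $\mathcal G_\ell$ be the standard grid of closed axis-parallel squares of side $\ell$. For such a square $R$, write $\ell_R$ for its side and $kR$ for its concentric enlargement by the factor $k$.

Let $\mathcal R$ consist of the grid squares with $\ell_0\le\ell_R\le\rho$ for which $3R$ meets $\Gamma$. There are at most $CL/\ell$ of each side $\ell$, so
$$\sum_{R\in\mathcal R}\ell_R\le CnL.\tag{14}$$
Define
$$a_j(R)=2^{-j}\,\#\{S\in\mathcal G_{\ell_R2^{-j}}:\ S\subset3R,\ S\cap\Gamma\ne\emptyset\}.$$
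Then $a_0\le9$ and $a_{j+1}\le2a_j$. A $\theta$-square $Q$ of side $\ell_R$ centered in $R$ lies inside $3R$, and each small grid square meets at most nine of its type-$j$ cells. Hence $2^{-j}b_j(Q)\le9a_j(R)$.

For $j\ge1$, let $\Theta_j(R)$ be the set of directions for which $j$ fails to be open for some such $Q$. Let $\Theta_0(R)$ contain all directions. We claim that
$$\mathbb P(\theta\in\Theta_j(R))\le Ca_j(R)^2\,2^{-j}\qquad(R\in\mathcal R).\tag{15}$$

For $j<4$ this is trivial, because $a_j\ge2^{-j}$. For $j\ge4$, take a column with more than $2^{j-1}$ cells meeting $\Gamma$. The first $2^{j-3}$ and the last $2^{j-3}$ of these cells are at least $\ell_R/4$ apart. Assign to each of them a small grid square containing one of its points of $\Gamma$. This gives at least $c4^j$ distinct pairs of grid squares. For each pair, the difference of the centers has length at least $\ell_R/8$, and its component perpendicular to $\theta$ is at most $3\ell_R2^{-j}$ in absolute value.

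A fixed pair has these properties with probability at most $C2^{-j}$, and there are at most $4^ja_j^2$ pairs. Markov's inequality proves (15).

*Step 4: A curve is crowded at few scales.* With $K=1080$, we claim that
$$\sum_{R\in\mathcal R:\ a_j(R)\ge K}\ell_R\,a_j(R)\le CjL.\tag{16}$$
The proof shortens the curve from scale to scale, in the spirit of Jones's traveling salesman theorem [18].

Let $\Lambda(\ell)$ be the infimum of the lengths of connected finite unions of segments that meet every square of $\mathcal G_\ell$ met by $\Gamma$. Then $0\le\Lambda(\ell)\le L$. Fix $\ell$ and a set $\Sigma$ admissible for $\Lambda(\ell2^{-j})$.

Suppose $R\in\mathcal G_\ell$ has $a_j(R)\ge K$. Among the small squares counted by $a_j(R)$, at least one ninth have pairwise disjoint open triples. The set $\Sigma$ meets each of these squares and, being connected, leaves its triple. So $\Sigma$ has length at least $\ell a_j(R)/9$ in the interior of $5R$.

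Select a family of these squares $R$, with the interiors of the $5R$ disjoint, that carries at least $1/25$ of $\sum a_j(R)$. For each selected $R$, replace the part of $\Sigma$ inside $5R$ by the edges of the 25 grid squares forming $5R$. These edges have total length $60\ell$. The new set is connected and meets every square of $\mathcal G_\ell$ that $\Sigma$ met, so it is admissible for $\Lambda(\ell)$. Each replacement saves length at least
$$\ell a_j(R)/9-60\ell\ge\ell a_j(R)/18.$$
Taking the infimum over $\Sigma$ gives
$$\sum_{R\in\mathcal G_\ell:\ a_j(R)\ge K}\ell\,a_j(R)\le450\,[\Lambda(\ell2^{-j})-\Lambda(\ell)].$$
The sum over $\ell_0\le\ell\le\rho$ telescopes, leaving at most $j$ positive terms. This proves (16).

*Step 5: Summation.* Within a cascade, nodes of equal side have projections perpendicular to $\theta$ with disjoint interiors. So a cascade has at most $\rho/\ell$ nodes of side $\ell$. Given $\theta$, Campbell's formula shows that the expected number of nodes of side $\ell_R$ centered in $R$, over all cascades, is at most
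$$\rho^{-2}(\rho/\ell_R)\ell_R^2=\ell_R/\rho.$$

If such a node is regular with $j(Q)=j+1$, then $\theta\in\Theta_j(R)$ and $w(Q)\le C(j+1)^3(1+a_j(R))$. If it is irregular, then $\theta\in\Theta_J(R)$. Sum (13) over the cascades and average over $\theta$. Writing $P_j(R)=\mathbb P(\theta\in\Theta_j(R))$, the left side of (12) is at most
$$\frac C\rho\sum_{R\in\mathcal R}\ell_R\Big[\frac1{n^2}\sum_{j=0}^{J-1}(j+1)^3(1+a_j(R))P_j(R)+P_J(R)\Big].$$

For the terms with $a_j(R)<K2^{j/8}$, (15) gives $(1+a_j)P_j\le C2^{-j/2}$. By (14), these terms contribute at most
$$\frac{CnL}\rho\,(n^{-2}+2^{-J/2})\le\frac{CL}{\rho n}.$$
For the remaining terms, use $P_j\le1$ when $j<J$, and $P_J\le2^{-J/8}a_J$. By (16), they contribute at most
$$\frac{CL}\rho\,\big(J^5n^{-2}+J2^{-J/8}\big)\le\frac{CL}{\rho n}.$$
This proves (12). ■

## Appendix F: Proof of Theorem 6

*Upper bound.* We use a path comparison for Dirichlet forms, as in [19]. Take simple random walk as the route. For $0<\varepsilon<1$, put
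$$f(x)=1-\mathbb E_x(1-\varepsilon)^{\sigma-1},\qquad Pf(x)=\Delta^{-1}\sum_sf(x^s),$$
where $s$ ranges over the generators. Conditioning on the first step gives $f=(1-px_o)(\varepsilon+(1-\varepsilon)Pf)$. Hence $(1+px_o)f\le\varepsilon+Pf$. Multiply by $f$ and integrate. Stationarity gives
$$\frac1{2\Delta}\sum_s\mathbb E_\mu(f(x^s)-f(x))^2+p\,\mathbb E_\mu[x_of(x)^2]\le\varepsilon.\tag{17}$$

Let $\gamma$ be the path in (7), and let $B=\{N(\gamma,x)>\eta m\}$. Compare $f(x)$ with $f(x^{\gamma_u})$ by Cauchy–Schwarz, and average over the abnormal visits $u$. This yields
$$f(x)^2\mathbb 1_B\le\frac2{\eta m}\sum_ux_{\gamma_u}f(x^{\gamma_u})^2+6T\sum_u\big(f(x^{\gamma_{u+1}})-f(x^{\gamma_u})\big)^2.$$
By (17) and stationarity, $\mathbb E_\mu[f^2\mathbb 1_B]\le C\Delta T^2\varepsilon$.

Choose $\varepsilon=c/(\Delta T^2)$ so that $\mathbb E_\mu[f\mathbb 1_B]\le1/20$. Since $\mathbb P_x(\sigma>1+1/\varepsilon)\le2f(x)$, we get $\mathbb P_\mu(\sigma\le1+1/\varepsilon)\ge0.6$. Apply (3).

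*Lower bound: the kernels.* Let $a,b$ be the free generators, and put $k=\lceil4\log_2T\rceil$. Fix a word $w\in\{a,b\}^k$. Each coset $g\langle w\rangle$ defines a *line*, namely the two-sided path through $g$ that reads $w$ periodically. An edge lies on at most $k$ lines, one for each position of its letter in $w$. Give the lines independent standard Gaussian weights.

Let $H(o)$ be independent of the weights and uniform on $[0,A)$, where $A$ is chosen below. For $s\in\{a,b\}$, let $H(gs)-H(g)$ be $k^{-1/2}$ times the sum of the weights of the lines through that edge. Put $x_g=1$ if $H(g)\bmod A\in[0,A/10)$. The increments are stationary, and each $H(g)\bmod A$ is uniform and independent of them. The resulting kernel $\mu_w$ is therefore stationary.

*The oracle.* Let the route read $w$ periodically from $o$. Its own line ensures that the height difference over $j$ steps is Gaussian with variance at least $j^2/k$. The covariance of two labels $j$ steps apart thus tends to zero, uniformly, as $j/(A\sqrt k)\to\infty$.

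Take $L=\lfloor c_1T\rfloor$ and $A=c_2L/\sqrt k$, with small constants $c_1,c_2$. By Chebyshev's inequality, at least $L/20$ of the first $L$ sites are abnormal with probability at least $0.9$. For $T\ge Cm$, this gives $\mathbb P(\sigma\le L)\ge0.85$. By (3), every $\mu_w$ is $T$-searchable.

*A path that does not know $w$.* Let $w$ be uniform. Fix a geodesic with edges $e_1,\dots,e_q$, where $q\le T^2$. Let $f_{ij}\in[0,1]$ be the number of lines containing both $e_i$ and $e_j$, divided by $k$. Such a line contains all the edges between them. This prescribes $\min(|i-j|+1,k)$ letters of a cyclic shift of $w$, so
$$\mathbb Ef_{ij}^2\le\mathbb Ef_{ij}\le2^{-\min(|i-j|+1,\,k)}.$$
Given $w$, the variance $v$ of the height difference along the geodesic is at most $\sum_{i,j}f_{ij}$. Minkowski's inequality gives
$$\|v\|_2\le Cq+q^22^{-k/2}\le Cq .$$

Consequently, every fixed path $\gamma$ with $L'\le T^2$ vertices satisfies
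$$\|H(\gamma_u)-H(\gamma_{u'})\|_4\le C|u-u'|^{1/2}.$$
Decomposing time intervals dyadically,
$$\Big\|\max_{u\le L'}|H(\gamma_u)-H(o)|\Big\|_4\le C\sum_{j:\,2^j\le L'}(L'/2^j)^{1/4}\,2^{j/2}\le C\sqrt{L'}.$$
For $L'=\lfloor cA^2\rfloor$, this maximum is below $A/10$ with probability at least $0.9$. With probability $0.7$, $H(o)$ is at circular distance at least $A/10$ from the abnormal interval. So the path visits an abnormal site with probability at most $0.4$.

Average over the null path and apply (1). Every strategy then has some $w$ with $\mathbb P_{\mu_w}(\mathcal S_{L'})\le0.4$, and $L'\ge cT^2/\log T$. ■
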